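# Dimension-Free Linear Convergence of C-FISTA for Underdetermined Regression with Any Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal gradient methods are observed to converge linearly on regularized least squares models with fewer equations than unknowns. We prove that, for Gaussian data, this happens for every convex regularizer whose solution stays away from interpolation. With high probability the objective grows quadratically about its minimizer. The growth constant is determined by the sample size $m$, the noise level, and the training and test errors. It has no other dependence on the regularizer or the number of unknowns, and it is valid at arbitrarily small distances. As one consequence, C-FISTA solves overlapping sparse-group Lasso models with a fixed aspect ratio in $O(\log(1/\epsilon))$ iterations, with no sparsity assumption. The proof rests on a comparison of independent interest: away from interpolation, the law of the minimizer is at most $4\sqrt m$ times the law of the minimizer of Gordon's auxiliary problem.

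## 1 Introduction

We study the composite optimization model

$$\min_{x\in\mathbb R^n}\; F(x):=\tfrac12\|Ax-b\|^2+R(x),\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $R$ is proper, closed and convex. Constraints are included in $R$. The Lasso, its group variants, total variation regression and nuclear norm regression all have this form, and they are used mainly when $m<n$.

Garner and Zhang [11] introduced C-FISTA, a constant-momentum variant of FISTA [5]. For (1), their theorem gives an accelerated global linear rate if $\|Ah\|^2\ge\tau\|h\|^2$ for all $h$ and some $\tau>0$. No such $\tau$ exists when $m<n$. They nevertheless ran the method with positive $\tau$ on underdetermined Gaussian group Lasso models, observed linear convergence, and left the gap between theory and experiment for future work. This raises two questions. For which regularizers does the phenomenon occur, and what quantity takes the place of $\tau$?

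One line of earlier work replaces strong convexity by an error bound or by quadratic growth [10, 13]. Under quadratic growth, constant momentum gives an accelerated rate [3]. Growth is known for polyhedral and group Lasso penalties [13, 20], with Hoffman-type constants that can be arbitrarily poor. For the nuclear norm it holds under strict complementarity and can otherwise fail [24]. For semialgebraic objectives it holds after a generic linear perturbation, with no estimate of the constant [9].

A second line uses random data. Agarwal, Negahban and Wainwright [1] prove linear convergence for decomposable regularizers, up to the statistical precision of the model. Oymak, Recht and Soltanolkotabi [15] treat general constraints tuned to the signal, above the recovery threshold and up to the noise floor. Quantitative results at higher accuracy use special structure. Xiao and Zhang [23] treat the $\ell_1$ norm under restricted eigenvalue conditions. For the Gaussian Lasso with $n/m$ fixed, good conditioning at the solution follows from the active-set estimates in [4, 8, 14]. To our knowledge, no earlier result gives a dimension-free linear rate, at all accuracies, for an arbitrary convex $R$.

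### 1.1 Main Contributions

The first contribution answers both questions for Gaussian data. For every convex $R$, the role of $\tau$ is played, up to an absolute constant, by

$$\sigma=m\cdot\frac{\text{training error}}{\text{test error}}\cdot\frac{\text{noise variance}}{\text{test error}}.$$

Theorem 1 proves quadratic growth with this constant once $\sigma$ exceeds a multiple of $\log m$. It assumes no sparsity, polyhedrality, decomposability or strict complementarity, and no relation between $m$ and $n$.

The second contribution is the resulting accelerated rate for C-FISTA (Theorem 2). We verify the required error bounds for overlapping sparse-group Lasso models and for general convex constraints (Corollaries 1 and 2).

The third contribution is a comparison of minimizers (Theorem 3). The convex Gaussian min-max theorem [12, 18, 19] compares the optimal value of (1) with that of a simpler auxiliary model. It locates the minimizer only to the resolution allowed by fluctuations of these values, which is too coarse for linear convergence. We compare the laws of the minimizers on every Borel set.

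### 1.2 Organization of the Paper

Section 2 states the growth theorem and derives the convergence rate. Section 3 treats example models. Section 4 proves the comparison theorem, and Section 5 uses it to prove the growth theorem. Section 6 concludes.

## 2 Global Linear Convergence without Full Column Rank

We make the following assumptions on the model, with $m\ge2$.

**(A0)** $R$ is proper, closed and convex, and does not depend on $(A,b)$.

**(A1)** The rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The response is $b=Ax^\natural+\delta\varepsilon$, where $x^\natural$ is fixed, $\delta>0$, and $\varepsilon\sim\mathcal N(0,I_m)$ is independent of $A$.

Write $\|h\|_\Sigma^2=h^\top\Sigma h$ and

$$\operatorname{train}(x)=\frac1m\|Ax-b\|^2,\qquad \operatorname{test}(x)=\|x-x^\natural\|_\Sigma^2+\delta^2 .$$

The test error is the expected squared residual on a fresh observation. Given numbers $0<\alpha\le\beta$, our last assumption is the following event.

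**(A2)** $F$ has a minimizer $x^*$ with $\operatorname{train}(x^*)\ge\alpha$ and $\operatorname{test}(x^*)\le\beta$.

We put $F^*=F(x^*)$ and

$$\sigma:=\frac{m\alpha\delta^2}{\beta^2},\qquad c_0:=\frac1{40000}.\tag{2}$$

For model (1), C-FISTA with its two sequences started at the same point takes the following form.

> **Algorithm 1 (C-FISTA [11]).**
>
> **Input:** $L\ge\|A\|^2$ and $0<\tau<L$. Let $\theta=\sqrt{\tau/L}$.
>
> **Step 0.** Choose $x^{-1}=x^0\in\operatorname{dom}R$ and set $k=0$.
>
> **Step 1.** Compute
> $$y^k=x^k+\frac{1-\theta}{1+\theta}(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{Prox}_{R/L}\Big(y^k-\tfrac1LA^\top(Ay^k-b)\Big).$$
>
> **Step 2.** Increase $k$ and repeat Step 1.

### 2.1 Discussion of Assumptions

Assumption (A1) with $\Sigma=I$ is the data model of the Lasso experiments in [11]. The regularizer may depend on $x^\natural$, but some independence from $A$ is necessary. If $\Pi$ projects onto $\ker A$, then $R(x)=\|\Pi x\|^4+\|x-\Pi x\|^2$ gives only quartic growth along the kernel.

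Assumption (A2) concerns two scalars and says nothing about the local geometry of $R$. A lower bound on the training error cannot be dropped: if $R=0$ and $n>m$, the minimizers interpolate the data and fill an affine subspace.

### 2.2 Quadratic Growth and C-FISTA Convergence Analysis

The following is our main result. It is proved in Sections 4 and 5.

**Theorem 1.** *Assume (A0) and (A1), and fix $0<\alpha\le\beta$. Outside an event of probability at most $20m^{3/2}e^{-c_0\sigma}$, condition (A2) implies*

$$F(x)-F^*\ge c_0\sigma\,\min\big\{\|x-x^*\|_\Sigma^2,\ \delta\|x-x^*\|_\Sigma\big\}\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

The passage from growth to a rate for constant momentum, including misspecified momentum, is due to Aujol, Dossal, Labarrière and Rondepierre [3]. We include a short proof of the form we need.

**Lemma 1.** *Let $x^*$ minimize $F$, let $\mu>0$, and define*

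$$t=\min\Big\{\theta,\frac{\mu}{4L\theta}\Big\},\qquad z^k=x^{k-1}+\frac{x^k-x^{k-1}}t,\qquad E_k=F(x^k)-F^*+\frac{Lt^2}2\|z^k-x^*\|^2 .$$

*If*

$$F(x)-F^*\ge\frac\mu2\|x-x^*\|^2\tag{4}$$

*holds at $x=x^k$, then $E_{k+1}\le(1-t/2)E_k$. If (4) holds whenever $F(x)-F^*\le2(F(x^0)-F^*)$, then for all $k$,*

$$F(x^k)-F^*\le\tfrac54(1-t/2)^k\big(F(x^0)-F^*\big).$$

*Proof.* For every $p$, the proximal gradient inequality [5, Lemma 2.3] gives

$$F(x^{k+1})\le F(p)+\tfrac L2\big(\|y^k-p\|^2-\|x^{k+1}-p\|^2\big).$$

Take $p=(1-t)x^k+tx^*$ and let $a=\frac{1-\theta}{(1+\theta)(1-t)}$. Then

$$x^{k+1}-p=t(z^{k+1}-x^*),\qquad y^k-p=t\big[(1-a)(x^k-x^*)+a(z^k-x^*)\big].$$

Since $t\le\theta$, we have $0\le a\le1/(1+\theta)\le1-t/2$. Also $1-a\le2\theta$. By convexity,

$$E_{k+1}\le(1-t)\big(F(x^k)-F^*\big)+Lt^2\theta\|x^k-x^*\|^2+\Big(1-\frac t2\Big)\frac{Lt^2}2\|z^k-x^*\|^2 .$$

By (4), the middle term is at most $\frac t2(F(x^k)-F^*)$. This proves the first claim. Since $Lt^2\le\mu/4$, we have $E_0\le\frac54(F(x^0)-F^*)$, and the second claim follows by induction. ∎

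**Theorem 2.** *Let $\Sigma=I$ and suppose (3) holds. Let $\bar x$ be any point with $\|\bar x-x^*\|\le d_0$, and let $\tau\le\frac13c_0\sigma\min\{1,\delta/d_0\}$. Obtain $x^0$ from $\bar x$ by $\lceil2/\theta\rceil$ iterations of FISTA. Then Algorithm 1 satisfies*

$$F(x^k)-F^*\le\tau d_0^2\Big(1-\frac12\sqrt{\frac\tau L}\Big)^k,\qquad \|x^k-x^*\|^2\le d_0^2\Big(1-\frac12\sqrt{\frac\tau L}\Big)^k .$$

*Proof.* The analysis of FISTA [5, Lemma 4.1 and Theorem 4.4] bounds the gap after $j$ steps by $2Ld_0^2/(j+1)^2$. It also shows that each iterate is a convex combination of its predecessor and a point within distance $d_0$ of $x^*$. Hence $F(x^0)-F^*\le\tau d_0^2/2$ and $\|x^0-x^*\|\le d_0$.

By (3), inequality (4) holds with $\mu=4\tau$ on the ball of radius $\sqrt2d_0$ about $x^*$. For this $\mu$ we have $t=\theta$ and $E_0\le\tau d_0^2$. Suppose $x^k$ lies in the ball and $E_k\le E_0$. Then $E_{k+1}\le(1-\theta/2)E_k$, so $z^{k+1}$ lies in the ball, and so does $x^{k+1}=(1-\theta)x^k+\theta z^{k+1}$. Induction and (4) give both bounds. ∎

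*Remark 1.* When $\Sigma=I$, we have $\|A\|^2=O(m+n)$ with high probability. With $L=\|A\|^2$ and the largest admissible $\tau$, the distance to $x^*$ falls to $\epsilon d_0$ within

$$O\Big(\sqrt{1+n/m}\;\cdot\frac{\beta}{\delta\sqrt\alpha}\cdot\sqrt{1+d_0/\delta}\;\log\frac2\epsilon\Big)$$

iterations. The implied constant is absolute. Lemma 1 shows that a misspecified $\tau$ changes the rate but preserves linear convergence.

## 3 Example Models: Lasso and Constrained Regression

We first recall the standard Gaussian facts used in the rest of the paper. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The Gaussian width of a bounded set $K\subset\mathbb R^d$ is $\omega(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$.

Let $G\in\mathbb R^{k\times d}$, $g\in\mathbb R^d$ and $g''\in\mathbb R^k$ be independent and standard Gaussian. Gordon's inequalities [12, 19] state that, for compact $K$ and for nonempty subsets $\Theta$ of the unit sphere,

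$$\mathbb P\Big(\min_{v\in K}\|Gv\|<a\Big)\le2\,\mathbb P\Big(\min_{v\in K}\big\{\|g''\|\|v\|-\langle g,v\rangle\big\}\le a\Big),\tag{5}$$

$$\mathbb E\inf_{\vartheta\in\Theta}\|G\vartheta\|\ge\sqrt k-1-\omega(\Theta).\tag{6}$$

In this section $\Sigma=I$ and $L=\|A\|^2$. We fix a number $K_0>1$, and $c,C$ denote positive constants depending only on $K_0$.

The first example is $R(x)=\sum_{j\in\mathcal G}\gamma_j\|x(j)\|$ with $\gamma_j\ge0$, where $x(j)$ is the subvector indexed by group $j$. Groups may overlap, and singleton groups supply an $\ell_1$ term. This covers all the unconstrained Lasso models in [11].

**Corollary 1.** *Assume (A1), $m\le n\le K_0m$ and $\|x^\natural\|\le K_0\delta$. Suppose the groups with $\gamma_j\ge\delta\sqrt{m|j|}/K_0$ cover all coordinates. With probability at least $1-Ce^{-cm}$, Algorithm 1 started at $x^0=0$ with any $\tau\in[m/K_0,L)$ satisfies*

$$\|x^k-x^*\|^2\le C\delta^2e^{-ck}\qquad\text{for all }k\ge0.$$

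*Proof.* Rescale so that $\delta=1$. Put $\gamma=\sqrt m/K_0$, so that $R(x)\ge\gamma\|x\|_1$. Let $\ell=\lfloor\eta m\rfloor$ for a small $\eta=\eta(K_0)$. By enlarging $C$ we may assume $\ell\ge1$. Outside probability $Ce^{-cm}$, the following hold:

1. $\|A\|\le C\sqrt m$ and $\|b\|\le C\sqrt m$.
2. $\|Ax\|\ge\frac12\sqrt m\|x\|$ whenever $\|x\|_1\le\sqrt\ell\|x\|$.
3. $\|Ax-b\|^2\ge m/2$ whenever $x$ has at most $\ell$ nonzero entries.

The first is standard. The second follows from (6) and concentration, because the unit vectors in question have width $O(\sqrt{\ell\log(2n/\ell)})$ [17]. For the third, condition on $A$. The squared distance from $b$ to the span of $\ell$ given columns stochastically dominates $\chi^2_{m-\ell}$, and we take a union bound over the at most $(en/\ell)^\ell$ choices of columns.

If $F(x)\le2F(0)=\|b\|^2$, then $\|Ax\|\le3\|b\|$ and $\gamma\|x\|_1\le\|b\|^2$. Hence

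$$\|x\|\le\max\big\{2\|Ax\|/\sqrt m,\ \|x\|_1/\sqrt\ell\big\}\le C.$$

In particular, $\operatorname{test}(x^*)\le C$.

Let $\xi=A^\top(b-Ax^*)\in\partial R(x^*)$. On the support of $x^*$ we have $\xi_i=x_i^*\sum_{j\ni i}\gamma_j/\|x^*(j)\|$. The summands have the same sign, so

$$\|A\|^2\|Ax^*-b\|^2\ge\|\xi\|^2\ge\sum_{j:\,x^*(j)\ne0}\gamma_j^2\ge\gamma^2|\operatorname{supp}x^*| .$$

This gives $\operatorname{train}(x^*)\ge c$ if the support has more than $\ell$ elements. Otherwise item 3 gives the same conclusion.

Theorem 1 now applies with $\sigma\ge cm$. It yields (4) with $\mu=cm$ on the set $\{F\le2F(0)\}$, whose diameter is at most $C$. Lemma 1 then applies with $t\ge c$ and $F(0)-F^*\le Cm$. ∎

The signal in Corollary 1 may be dense, and the constants do not depend on the group sizes or the overlap. The next example requires no structure of $R$.

**Corollary 2.** *Assume (A0) and (A1). Suppose $\operatorname{dom}R$ lies in a fixed compact set $\mathcal X$ with $\|x-x^\natural\|\le K_0\delta$ on $\mathcal X$ and $\omega(\mathcal X)\le(1-1/K_0)\delta\sqrt m$. With probability at least $1-Ce^{-cm}$, Algorithm 1 with any $x^0\in\operatorname{dom}R$ and any admissible $\tau\in[m/K_0,K_0m]$ satisfies*

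$$F(x^k)-F^*\le\tfrac54\exp\Big(-ck\sqrt{\tfrac m{m+n}}\Big)\big(F(x^0)-F^*\big).$$

*Proof.* Apply (5) to $G=[A,-\varepsilon]$ and $K=\{(x-x^\natural,\delta):x\in\mathcal X\}$. The minimum on its right side is at least

$$\delta\|g''\|-\delta|g_{n+1}|-\sup_{x\in\mathcal X}\langle g_{1:n},x-x^\natural\rangle .$$

By concentration, this exceeds $\delta\sqrt m/(2K_0)$ outside probability $Ce^{-cm}$. Thus (A2) holds with $\alpha=\delta^2/(4K_0^2)$ and $\beta=(1+K_0^2)\delta^2$. Theorem 1 gives (4) on all of $\operatorname{dom}R$ with $\mu=cm$. Apply Lemma 1 with $L\le C(m+n)$. ∎

For instance, a nuclear norm ball of radius $\varrho$ in $\mathbb R^{p\times p}$ has width at most $2\varrho\sqrt p$. Corollary 2 covers its intersection with a Euclidean ball without any complementarity assumption.

## 4 An Auxiliary Formulation and a Comparison Theorem

Let $Q$ be proper, closed and convex on $\mathbb R^d$, and put $N=\sqrt{m-1}$. Let $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^d$ and $\widetilde G\in\mathbb R^{(m-1)\times d}$ be independent and standard Gaussian. We compare the two models

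$$\min_v\ \tfrac12\|Gv\|^2+Q(v),\tag{P}$$

$$\min_v\ \tfrac12\big(N\|v\|-\langle g,v\rangle\big)_+^2+Q(v).\tag{A}$$

Model (A) is the auxiliary problem of [12, 18, 19], with the norm of a Gaussian vector replaced by the constant $N$.

For $v\ne0$ write $r=\|v\|$, $\hat v=v/r$ and $P=I-\hat v\hat v^\top$. In either model, let $v$ be the minimizer of least norm, if a minimizer exists. Define

$$\begin{array}{llll}\text{for (P):}&s=\|Gv\|,&u=G^\top Gv/s,&M=G^\top G-uu^\top,\\[2pt]\text{for (A):}&s=(Nr-\langle g,v\rangle)_+,&u=N\hat v-g,&M=P\widetilde G^\top\widetilde GP.\end{array}$$

The triple $(v,u,M)$ is defined only when a minimizer exists and $s>0$. In both models it satisfies

$$\langle u,v\rangle=s,\qquad -su\in\partial Q(v),\qquad M\succeq0 .$$

Let $\mathbb P_{\rm P}$ and $\mathbb P_{\rm A}$ be the resulting sub-probability laws on $\mathcal U\times\mathbb S^d$. Here $\mathcal U=\{(v,u):\langle u,v\rangle>0\}$, and $\mathbb S^d$ is the space of symmetric matrices.

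**Theorem 3.** *For all Borel sets $E_1\subset\mathcal U$ and $E\subset\mathcal U\times\mathbb S^d$,*

$$\mathbb P_{\rm P}\big((v,u)\in E_1\big)\le4\sqrt m\;\mathbb P_{\rm A}\big((v,u)\in E_1\big),\tag{7}$$

$$\mathbb P_{\rm P}(E)\le4m^{3/2}\,\mathbb P_{\rm A}(E)^{1/2}.\tag{8}$$

The proof is a Kac–Rice computation. Such computations have been applied to empirical risks at exponential precision [2], and combined with Gaussian comparison to prove local convexity of a particular free energy [7]. Here the Kac–Rice density is bounded pointwise by the exact density of the minimizer of (A). We need one estimate on determinants.

**Lemma 2.** *Let $B\succ0$, let $P$ be an orthogonal projection, and put $k=m-1$ and $Z=\det(B+P\widetilde G^\top\widetilde GP)$. For every $\lambda>0$,*

$$\mathbb EZ\le k!\,\lambda^{-k}e^{\lambda}\det(B+\lambda P),\qquad(\mathbb EZ^2)^{1/2}\le m\,\mathbb EZ .$$

*Proof.* Let $a_1,\dots,a_d\ge0$ be the eigenvalues of $PB^{-1}P$, and let $e_j$ be their elementary symmetric polynomials. By rotation invariance and the Cauchy–Binet formula, $Z/\det B$ has the law of

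$$\sum_{j\le k}\ \sum_{|I|=|J|=j}\Big(\prod_{i\in J}a_i\Big)\det(\widetilde G_{I,J})^2 .$$

The squared determinant of a $j\times j$ Gaussian matrix is a product of independent $\chi^2_1,\dots,\chi^2_j$ variables. Its mean is $j!$, and its $L^2$ norm is $j!\sqrt{(j+1)(j+2)/2}\le m\,j!$. The triangle inequality in $L^2$ gives the second claim. For the first, note that

$$\frac{\mathbb EZ}{\det B}=\sum_{j\le k}\frac{k!}{(k-j)!}e_j,\qquad\frac{\det(B+\lambda P)}{\det B}=\sum_j\lambda^je_j,$$

and use $\lambda^{k-j}/(k-j)!\le e^\lambda$. ∎

*Proof of Theorem 3.* By regularity of finite Borel measures, it suffices to prove

$$\mathbb E_{\rm P}f\le4\sqrt m\,\mathbb E_{\rm A}f\qquad\text{and}\qquad\mathbb E_{\rm P}f\le4m^{3/2}(\mathbb E_{\rm A}f^2)^{1/2}\tag{9}$$

for continuous $f\ge0$ with compact support in $\mathcal U$ and in $\mathcal U\times\mathbb S^d$, respectively.

**Step 1: reduction to smooth $Q$.** Fix the Gaussian data and extend $f$ by zero where $s=0$. In either model, $f$ is then a continuous, compactly supported function of $v$. By dominated convergence, (9) passes to any limit of regularizers along which the minimizers converge to the least-norm minimizer, or escape to infinity when there is none.

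Replace $Q$ by its Moreau envelope plus $\eta\|v\|^2$. Letting first the envelope parameter and then $\eta$ tend to zero gives two limits of this kind. We may therefore assume that $Q$ is strongly convex with Lipschitz gradient. For the same reason, it suffices to prove (9) for $Q-\langle z,\cdot\rangle$ for almost every $z\in\mathbb R^d$.

**Step 2: the density for (P).** First fix a deterministic $v\ne0$ and define $s,u,M$ by the formulas for (P). Let $\chi=s/r$, so that $u=\chi\hat v+Pu$. The matrix $GP$ is independent of $Gv$. Splitting it along $Gv$ and the orthogonal complement shows that $\chi$, $Pu$ and $M$ are independent. Moreover $\chi^2\sim\chi_m^2$, the vector $Pu$ is standard Gaussian on $v^\perp$, and $M$ has the law of $P\widetilde G^\top\widetilde GP$. Consequently the density of $G^\top Gv$ at the point $su$ is

$$p=\frac1r\cdot\frac{\chi^{m-2}e^{-\chi^2/2}}{2^{m/2}\Gamma(m/2)}\cdot\frac{e^{-\|Pu\|^2/2}}{(2\pi s^2)^{(d-1)/2}} .$$

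For fixed $G$, the map $v\mapsto z=G^\top Gv+\nabla Q(v)$ is a bi-Lipschitz bijection. Its inverse gives the minimizer of (P) with regularizer $Q-\langle z,\cdot\rangle$, and its Jacobian is $\det(G^\top G+\nabla^2Q(v))$. Integrate $\mathbb E_{\rm P}f$ over $z$ in an arbitrary Borel set, change variables from $z$ to $v$, and condition on $G^\top Gv$. For almost every $z$, writing $Q$ again for the tilted regularizer, we obtain

$$\mathbb E_{\rm P}f=\int_{\mathcal O}p(v)\,\mathbb E\big[f(v,u,M)\det(B+M)\big]\,dv .\tag{10}$$

Here $\mathcal O=\{v:\langle\nabla Q(v),v\rangle<0\}$, the expectation is over $M=P\widetilde G^\top\widetilde GP$, and

$$s=\sqrt{-\langle\nabla Q(v),v\rangle},\qquad u=-\nabla Q(v)/s,\qquad B=\nabla^2Q(v)+uu^\top .$$

**Step 3: the density for (A).** For $v\in\mathcal O$, put $g(v)=N\hat v-u$. Then $Nr-\langle g(v),v\rangle=s$ and $\nabla Q(v)+s(N\hat v-g(v))=0$. Thus $v$ is the unique minimizer of (A) with data $g(v)$. It follows that $v\mapsto g(v)$ is a locally Lipschitz bijection from $\mathcal O$ onto the set of data for which $s>0$.

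Differentiating the two identities gives

$$(B+N\chi P)\,dv=(sI+uv^\top)\,dg .$$

Since $\langle u,v\rangle=s$, we have $\det(sI+uv^\top)=2s^d$. Also $\|g(v)\|^2=(N-\chi)^2+\|Pu\|^2$. The minimizer of (A) therefore has the following density on $\mathcal O$:

$$q(v)=\frac{e^{-(N-\chi)^2/2-\|Pu\|^2/2}}{(2\pi)^{d/2}}\cdot\frac{\det(B+N\chi P)}{2s^d}.$$

**Step 4: comparison.** Apply Lemma 2 with $\lambda=N\chi$ and $k=N^2=m-1$. All dependence on $v$ cancels:

$$\frac{p(v)\,\mathbb E\det(B+M)}{q(v)}\le\frac{2\sqrt{2\pi}\;k!\,(e/k)^{k/2}}{2^{m/2}\Gamma(m/2)}=2\,\Gamma\Big(\frac k2+1\Big)\Big(\frac{2e}k\Big)^{k/2}\le2\sqrt{\pi k}\,e^{1/(6k)}\le4\sqrt m .$$

The equality is the duplication formula, and the next inequality is Stirling's bound. With (10), this proves the first part of (9).

For the second part, Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E[f\det(B+M)]\le m(\mathbb Ef^2)^{1/2}\,\mathbb E\det(B+M).$$

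Insert this in (10) and apply Cauchy–Schwarz again, using $\int q\le1$. ∎

## 5 Proving Quadratic Growth with the Auxiliary Model

We return to (1). Put

$$G=[A\Sigma^{-1/2},\,-\varepsilon],\qquad v=\big(\Sigma^{1/2}(x-x^\natural),\ \delta\big)\in\mathbb R^d,\qquad d=n+1 .$$

Let $Q(v)=R(x)$ on the hyperplane $\{v_d=\delta\}$ and $Q=+\infty$ elsewhere. Then (1) is model (P), with $\|Gv\|^2=m\operatorname{train}(x)$ and $\|v\|^2=\operatorname{test}(x)$. We also write $F$ for the objective as a function of $v$.

Growth can fail only along a direction in which $Q$ is nearly flat and $M$ is nearly zero. By Theorem 3 and (6), this is unlikely unless the flat directions have Gaussian width close to $N$. We show that such a wide set would make the value of (A) fall at second order as $g$ is rotated. A maximal inequality rules this out at all scales simultaneously.

### 5.1 The Value Function

Fix $\bar s>0$ and $\bar r\ge\delta$ such that $\operatorname{dom}Q$ meets the ball of radius $\bar r$. Let $H(a)=\max_{0\le s\le\bar s}(sa-s^2/2)$. This function is nondecreasing, is at most $a_+^2/2$, and equals $a_+^2/2$ for $a\le\bar s$. Define

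$$\Psi(g)=-\min_{\|v\|\le\bar r}\big\{H(N\|v\|-\langle g,v\rangle)+Q(v)\big\},\qquad\rho=\bar s\bar r,\qquad\Lambda=\bar r^2+\frac{\bar s\bar r^3}{N\delta^2}.$$

For a minimizer $v$, put $s=H'(N\|v\|-\langle g,v\rangle)$ and $w(g)=sv$.

**Lemma 3.** *The map $w$ is well defined and $\Lambda$-Lipschitz, and $w=\nabla\Psi$. It satisfies $\|w\|\le\rho$ and $\langle g,w(g)\rangle\le N\rho$. For almost every $g$, all but at most two eigenvalues of $J=\nabla^2\Psi(g)$ lie in $[0,2\rho/N]$.*

*Proof.* The pair $(v,s)$ is a saddle point of

$$\mathcal L_g(v,s)=s(N\|v\|-\langle g,v\rangle)-s^2/2+Q(v)$$

over $\|v\|\le\bar r$ and $0\le s\le\bar s$. Let $(v_1,s_1)$ and $(v_2,s_2)$ correspond to $g_1$ and $g_2$. The optimality conditions give

$$\mathcal L_{g_1}(v_2,s_1)-\mathcal L_{g_1}(v_1,s_2)\ge Ns_1\big(r_2-\langle\hat v_1,v_2\rangle\big)+\tfrac12(s_1-s_2)^2 .$$

Adding the same inequality with the indices exchanged yields

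$$\langle g_1-g_2,\,s_2v_1-s_1v_2\rangle\ge(s_1-s_2)^2+\frac N2(s_1r_2+s_2r_1)\|\hat v_1-\hat v_2\|^2.\tag{11}$$

Both $v_1$ and $v_2$ lie in a hyperplane at distance $\delta$ from the origin. Computing the area of the triangle $0,v_1,v_2$ in two ways gives $\delta\|v_1-v_2\|\le r_1r_2\|\hat v_1-\hat v_2\|$. With $s_\circ=(s_1+s_2)/2$, the right side of (11) is therefore at least

$$(s_1-s_2)^2+\frac{N\delta^2}{\bar r^3}s_\circ\|v_1-v_2\|^2 .$$

Let $T=s_\circ\|v_1-v_2\|+\bar r|s_1-s_2|$. Both $\|s_2v_1-s_1v_2\|$ and $\|s_1v_1-s_2v_2\|$ are at most $T$. Cauchy–Schwarz and (11) give $T^2\le\Lambda\|g_1-g_2\|T$. Thus $w$ is well defined and $\Lambda$-Lipschitz.

Using $v_1$ as a trial point at $g_2$ gives

$$\Psi(g_2)\ge\Psi(g_1)+\langle w(g_1),g_2-g_1\rangle-\tfrac12\bar r^2\|g_2-g_1\|^2 .$$

Together with the symmetric inequality, this shows $\nabla\Psi=w$. The bound $\|w\|\le\rho$ is immediate. If $s>0$, then $\langle g,v\rangle<N\|v\|$, which gives $\langle g,w\rangle\le N\rho$.

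Finally, suppose $s_1>0$ and $g_2=g_1+e$ with $e\perp v_1$. Then (11) gives $\langle e,\hat v_2-\hat v_1\rangle\ge\frac N2\|\hat v_2-\hat v_1\|^2$, so $0\le\langle e,\hat v_2\rangle\le2\|e\|^2/N$. Hence

$$0\le\langle e,w(g_1+e)-w(g_1)\rangle\le2\rho\|e\|^2/N .$$

The compression of $J$ to $v_1^\perp$ thus has spectrum in $[0,2\rho/N]$, and eigenvalue interlacing proves the claim. On the set $\{w=0\}$ we have $J=0$ almost everywhere. ∎

Let $g'$ be an independent copy of $g$, and put $g_\varphi=g\cos\varphi+g'\sin\varphi$. The next proof combines the Maurey–Pisier rotation [16] with a Gaussian change of variables of the kind studied in [21]. It also uses the maximal ergodic inequality [22]: for a measure-preserving flow $T_\varphi$ and $f\ge0$,

$$\mathbb P\Big(\sup_{\varphi>0}\frac1\varphi\int_0^\varphi f\circ T_a\,da>\lambda\Big)\le\frac{\mathbb Ef}\lambda .$$

**Lemma 4.** *The probability that some $\varphi>0$ satisfies*

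$$\Psi(g_\varphi)-\Psi(g)-\varphi\langle w(g),g'\rangle\ge\bar s^2\varphi^2/12\tag{12}$$

*is at most $2\exp(-\bar s^2/(980\Lambda))$.*

*Proof.* Let $X(g,g')=\langle g',J(g)g'\rangle-\langle g,w(g)\rangle$. Put $t=1/(70\Lambda)$ and $t'=t+4t^2\rho/N$. Since $\Lambda\ge\rho/N$, we have $t'\le1.06t$.

For an eigenvalue $\lambda\in[0,2\rho/N]$ of $J$,

$$(1-2t\lambda)^{-1/2}\le1+t\lambda+2t^2\lambda^2\le1+t'\lambda .$$

The two remaining eigenvalues satisfy $|t\lambda|\le1/70$. Therefore

$$\mathbb E_{g'}e^{t\langle g',Jg'\rangle}=\det(I-2tJ)^{-1/2}\le2\det(I+t'J).$$

The map $g\mapsto g+t'w(g)$ is injective and Lipschitz. Changing variables in the Gaussian integral gives

$$\mathbb E\Big[\det(I+t'J)\exp\big(-t'\langle g,w\rangle-\tfrac12t'^2\|w\|^2\big)\Big]\le1 .$$

Combining these bounds with Lemma 3,

$$\mathbb Ee^{tX}\le2\exp\big((t'-t)N\rho+\tfrac12t'^2\rho^2\big)\le2e^{5t^2\rho^2}\le2e^{t\bar s^2/14}.$$

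The last step uses $t\bar r^2\le1/70$.

The flow $T_\varphi(g,g')=(g_\varphi,\,-g\sin\varphi+g'\cos\varphi)$ preserves the Gaussian measure. The function $\psi(\varphi)=\Psi(g_\varphi)$ has a Lipschitz derivative. By Fubini's theorem, almost surely $\psi''=X\circ T_\varphi$ for almost every $\varphi$.

If (12) holds, the average of $\psi''$ over some interval $[0,a]$ exceeds $\bar s^2/7$. By Jensen's inequality, the average of $e^{tX}\circ T_\varphi$ over that interval exceeds $e^{t\bar s^2/7}$. The maximal inequality bounds the probability by $2e^{-t\bar s^2/14}$. ∎

### 5.2 Flat Directions

Put $\kappa=m\alpha/\beta$ and $\zeta=\sqrt\kappa/100$. We may assume $\beta\ge\delta^2$ and $\sigma\ge10^4$, since Theorem 1 is otherwise vacuous. Then $\sigma\le\kappa\le m$ and $\zeta\ge1$.

Consider a pair $(v,u)$ from either model satisfying

$$s\ge\sqrt{m\alpha},\qquad r\le\sqrt\beta .\tag{13}$$

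In particular, $\zeta r\le s/100$. Define the Bregman gap

$$D(h)=Q(v+h)-Q(v)+s\langle u,h\rangle\ge0 .$$

Call $h$ *flat* if $\|h\|\le r/2$ and $\langle u,h\rangle^2+2D(h)<\zeta^2\|Ph\|^2$.

**Lemma 5.** *Let $(v,u)$ come from (A) with data $g$ and satisfy (13). Let $\bar r=2\sqrt\beta$ and $\bar s/2\le s\le\bar s$. Suppose $h$ is flat and $g'$ satisfies*

$$\langle g',Ph\rangle\ge(N-4\zeta)\|Ph\|,\qquad|\gamma|\le1,\qquad\gamma\langle\hat v,h\rangle\ge0,$$

*where $\gamma=\langle g',\hat v\rangle$. Then (12) holds for some $\varphi>0$.*

*Proof.* The optimality conditions show that $v$ also solves the problem defining $\Psi(g)$. Thus $-\Psi(g)=s^2/2+Q(v)$ and $\langle w(g),g'\rangle=sr\gamma$.

Let $\varphi$ be the angle between $v$ and $v'=v+h$. Since $Ph\ne0$ and $\|h\|\le r/2$, we have $0<\varphi\le\pi/6$ and $\|Ph\|=\|v'\|\sin\varphi\le\frac32r\varphi$. With $p=\langle u,h\rangle$, flatness and $\zeta r\le s/100$ give

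$$|p|\le\zeta\|Ph\|\le0.015s\varphi,\qquad D(h)\le0.001s^2\varphi^2,\qquad r|\gamma|\le0.01s .$$

Now use $\|v'\|=\langle\hat v,v'\rangle\cos\varphi+\|Ph\|\sin\varphi$ and $u=N\hat v-g$:

$$\begin{aligned}N\|v'\|-\langle g_\varphi,v'\rangle&=\langle u,v'\rangle\cos\varphi+\big(N\|Ph\|-\langle g',v'\rangle\big)\sin\varphi\\&\le(s+p)\cos\varphi+\big(4\zeta\|Ph\|-r\gamma\big)\sin\varphi\\&=s+p-r\gamma\varphi+e,\end{aligned}$$

where

$$e=-(s+p)(1-\cos\varphi)+4\zeta\|Ph\|\sin\varphi+r\gamma(\varphi-\sin\varphi).$$

On $[0,\pi/6]$ we have $0.48\varphi^2\le1-\cos\varphi\le0.5\varphi^2$. Hence $-0.51s\varphi^2\le e\le-0.41s\varphi^2$ and $|p-r\gamma\varphi+e|\le0.3s\varphi$.

The point $v'$ is feasible in the definition of $\Psi(g_\varphi)$, so

$$\begin{aligned}-\Psi(g_\varphi)&\le\tfrac12(s+p-r\gamma\varphi+e)^2+Q(v)-sp+D(h)\\&=-\Psi(g)-sr\gamma\varphi+se+\tfrac12(p-r\gamma\varphi+e)^2+D(h)\\&\le-\Psi(g)-sr\gamma\varphi-\tfrac13s^2\varphi^2 .\end{aligned}$$

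Since $s\ge\bar s/2$, this gives (12). ∎

### 5.3 Proof of Theorem 1

In model (P),

$$F(v+h)-F(v)=\tfrac12\langle u,h\rangle^2+\tfrac12h^\top Mh+D(h).\tag{14}$$

Let $E$ be the set of triples $(v,u,M)$ satisfying (13) and $-su\in\partial Q(v)$ for which some $h$ with $\|h\|\le r/2$ makes the right side of (14) smaller than $\frac12\zeta^2\|Ph\|^2$. The function $Q$ is lower semicontinuous, and is continuous along the closed graph of $\partial Q$. Thus $E$ is a countable union of compact sets, and so is Borel. We bound $\mathbb P_{\rm A}(E)$.

Condition on $g$, suppose (13) holds, and let

$$\Theta=\{Ph/\|Ph\|:\ h\text{ is flat}\}.$$

The three terms in (14) are nonnegative. So $E$ requires $\Theta\ne\emptyset$ and $\inf_{\vartheta\in\Theta}\|\widetilde G\vartheta\|<\zeta$.

**Case 1: $\omega(\Theta)\le N-3\zeta$.** By (6), the infimum has mean at least $3\zeta-1\ge2\zeta$. It is 1-Lipschitz in $\widetilde G$. The conditional probability of $E$ is therefore at most $e^{-\zeta^2/2}\le e^{-2c_0\sigma}$.

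**Case 2: $\omega(\Theta)>N-3\zeta$.** We show that such $g$ are rare. By concentration, with probability at least $1-e^{-1/2}>1/3$ over $Pg'$, some flat $h$ satisfies $\langle g',Ph\rangle\ge(N-4\zeta)\|Ph\|$. The variable $\gamma=\langle g',\hat v\rangle$ is independent of $Pg'$. With probability greater than $1/3$, it satisfies $|\gamma|\le1$ and has the sign required in Lemma 5.

Split the range of $s$ into the intervals $[\bar s_j/2,\bar s_j]$, where $\bar s_j=2^{j+1}\sqrt{m\alpha}$ and $j\ge0$. Let $\Lambda_j$ correspond to $\bar s_j$ and $\bar r=2\sqrt\beta$. For each $g$ in Case 2 with $s$ in the $j$th interval, Lemma 5 shows that (12) has conditional probability at least $1/9$. By Lemma 4, these $g$ have total probability at most $18\exp(-\bar s_j^2/(980\Lambda_j))$.

Since $\kappa\le m\le2N^2$,

$$\frac{\Lambda_j}{\bar s_j^2}=\frac{4^{-j}}\kappa+\frac{4\cdot2^{-j}\sqrt\kappa}{N\sigma}\le\frac{7\cdot2^{-j}}\sigma .$$

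Thus Case 2 has probability at most $18\sum_{j\ge0}e^{-2^j\sigma/7000}\le24e^{-2c_0\sigma}$.

**Conclusion.** The two cases give $\mathbb P_{\rm A}(E)\le25e^{-2c_0\sigma}$. By (8),

$$\mathbb P_{\rm P}(E)\le20m^{3/2}e^{-c_0\sigma}.$$

Suppose (A2) holds and this exceptional event does not occur. All minimizers have the same residual, so the minimizer $v$ of least norm satisfies (13). Hence

$$F(v+h)-F(v)\ge2c_0\kappa\|Ph\|^2\qquad\text{whenever }\|h\|\le r/2 .\tag{15}$$

If $v+h\in\operatorname{dom}Q$, then $h_d=0$, while $\hat v_d=\delta/r$. This gives $\|Ph\|^2\ge(\delta^2/r^2)\|h\|^2$, so the right side of (15) is at least $2c_0\sigma\|h\|^2$. For $\|h\|>r/2$, convexity then gives

$$F(v+h)-F(v)\ge c_0\sigma r\|h\|\ge c_0\sigma\delta\|h\|.$$

The minimizer is therefore unique and corresponds to $x^*$. Since $\|h\|=\|x-x^*\|_\Sigma$, this proves (3). ∎

*Remark 2.* The coefficient $\kappa$ in (15) is optimal up to an absolute constant. Take $R=0$, $\Sigma=I$ and $n/m\to a\in(0,1)$. The training and test errors tend to $(1-a)\delta^2$ and $\delta^2/(1-a)$, so one may take $\kappa\sim m(1-a)^2$. The two smallest eigenvalues of $A^\top A$ are asymptotic to $m(1-\sqrt a)^2\le m(1-a)^2$, and the span of their eigenvectors contains a direction with $Ph=h$. We do not claim that the further factor $\delta^2/\beta$ in $\sigma$ is optimal.

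*Remark 3.* Theorem 3 also has a direct statistical consequence. In (A), the vector $N\hat v-u$ equals $g$. For the least-norm solution of (P), define the debiased estimator

$$x^{\rm d}=x^*+\frac r{Ns}\Sigma^{-1}A^\top(b-Ax^*).$$

By (7), on the event $s>0$ the law of $(N/r)\Sigma^{1/2}(x^{\rm d}-x^\natural)$ is at most $4\sqrt m$ times the standard Gaussian law on $\mathbb R^n$. This finite-sample bound on the joint law holds for every convex $R$. It complements the asymptotic normality of one-dimensional projections proved by Bellec and Zhang [6].

## 6 Conclusions

For Gaussian regression, the rank condition in the analysis of C-FISTA can be replaced by bounds on the training and test errors. Under these bounds every convex regularizer gives quadratic growth, with a constant independent of the number of unknowns. An accelerated linear rate to the exact minimizer follows.

The result has limits. The constant $c_0$ has not been optimized and is too small for numerical prediction. The probability bound is informative only when $\sigma$ exceeds a multiple of $\log m$, which excludes solutions very close to interpolation. The iteration counts assume exact proximal steps.

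Three directions remain open. The first is to extend Theorem 3 to other losses, in particular the logistic loss. The second is to determine what survives for non-Gaussian data, since our proof uses rotation invariance throughout. The third is to find the sharp dependence of the growth constant on the noise level.

## References

1. A. Agarwal, S. Negahban, M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40 (2012).
2. K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint (2025).
3. J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930 (2024).
4. M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58 (2012).
5. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
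6. P. C. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51 (2023).
7. M. Celentano, Z. Fan, S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.* 51 (2023).
8. M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51 (2023).
9. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26 (2016).
10. D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43 (2018).
11. C. Garner, S. Zhang. Linearly-convergent FISTA variant for composite optimization with duality. *J. Sci. Comput.* 94 (2023). arXiv:2107.08281.
12. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317 (1988).
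13. Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46 (1993).
14. L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49 (2021).
15. S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64 (2018).
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206 (1986).
17. Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59 (2013).
18. M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291 (2013).
19. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT* (2015).
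20. P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.* 125 (2010).
21. A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space.* Springer (2000).
22. N. Wiener. The ergodic theorem. *Duke Math. J.* 5 (1939).
23. L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23 (2013).
24. Z. Zhou, A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165 (2017).
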